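# LOG-CONCAVE PRIORS IN CHANGE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

Independent normal observations $X_1,\dots,X_n$ have variance 1, and their means step from $-\frac12\Delta$ to $\frac12\Delta$ at an unknown index. The jump $0<\Delta\le1$ is known and $N=n\Delta^2$ is large. Least squares has a bounded expected sum of squared errors, but linear estimators, which arise from normal priors, have maximum risk of order at least $N^{1/2}$. We find what can be achieved with an arbitrary log-concave prior. The smallest possible maximum risk is of exact order $N^{1/8}$ for the posterior mean, and $N^{1/5}$ for a draw from the posterior. Choosing among $N^{o(1)}$ such priors after seeing the data leaves the exponents unchanged. For a known smooth, positively curved convex object at an unknown position in $d$-dimensional white noise, the exact exponents are $d(2d-1)/(2d^2+5d+1)$ and $(2d-1)/(2d+3)$. The lower bounds follow from an eigenvalue inequality that holds for every totally bounded parameter set.

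**1. Introduction.** We observe $X=\theta+Z$, where $Z$ is a vector of $n$ independent unit normals. A centred normal prior makes the posterior mean linear in $X$, and Hartigan (1994) showed that linear estimators have risk of order $n^{1/2}$ when $\theta$ contains one jump at an unknown place. One remedy is to put a prior on the change points themselves, as in Barry and Hartigan (1992). Another keeps the negative log prior density convex, but lets it grow more slowly than a quadratic. Examples are the edge-preserving Markov fields of Bouman and Sauer (1993), the Besov priors of Lassas, Saksman and Siltanen (2009), and the Bayesian fused lasso of Kyung, Gill, Ghosh and Casella (2010). These priors are log-concave, so their posteriors are unimodal and comparatively easy to sample.

We ask how far the second remedy can go. To follow a jump, the posterior should be flexible near the jump and rigid elsewhere. Under a normal prior the posterior covariance does not depend on the data at all. Under a log-concave prior it may, but we will show that it can change in only a limited number of directions at a time.

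A *log-concave prior* $\pi$ on $\mathbb R^n$ has density $e^{-\phi}$ on some affine subspace, where $\phi$ is convex and may take the value $+\infty$. It may be improper, and no independence or stationarity is assumed. Let $\pi_x$ be the posterior given $X=x$, with mean $F(x)$ and covariance $H(x)$. The risks of the posterior mean and of a posterior draw are

$$M_1(\pi,\theta)=\mathbb E\|F(X)-\theta\|^2,\qquad M_2(\pi,\theta)=\mathbb E\int\|\eta-\theta\|^2\,\pi_X(d\eta).$$

For a parameter set $S$, put $M_i(S)=\inf_\pi\sup_{\theta\in S}M_i(\pi,\theta)$, the infimum being over all log-concave priors. We treat three problems.

The first has a single change point, with levels $\pm\frac12\Delta$, where $0<\Delta\le1$ and $N=n\Delta^2$ is large. We prove that

$$M_1(S)\asymp N^{1/8},\qquad M_2(S)\asymp N^{1/5}.$$

Thus every log-concave prior loses a power of $N$. The lower bounds apply to any larger model, such as one with unknown levels or several change points. The priors attaining them are tailored to the known levels.

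The size of these exponents is perhaps unexpected. A linear estimator has the same maximum risk on $S$ as on its convex hull, a set of bounded monotone sequences on which no estimator improves on order $N^{1/3}$. Log-concave priors might seem to face the same limit, because the prior probability of a ball is a log-concave function of its centre. In fact the whole posterior can do better.

In the second problem, one of $K$ log-concave priors is selected with knowledge of both $X$ and $\theta$. The two exponents are unchanged when $K=N^{o(1)}$. So tuning hyperparameters over a grid of that size does not remove the loss.

The third problem concerns a known convex object, with smooth and positively curved boundary, at an unknown position in $d$-dimensional white noise. We find both rates for every $d$. In the plane they are $N^{6/19}$ and $N^{3/7}$, against $N^{2/3}$ for linear estimators, where $N$ is the effective sample size.

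The closest earlier results concern particular families of priors. Lassas and Siltanen (2004) showed that the total variation prior ceases to preserve edges as its discretization is refined. Castillo, Schmidt-Hieber and van der Vaart (2015) showed that the posterior from independent Laplace priors is too diffuse for sparse signals. Agapiou, Dashti and Helin (2021) obtained minimax rates for Laplace wavelet priors on some Besov classes, and Agapiou and Wang (2024) showed that normal priors are held to the linear rate on such classes. I know of no earlier determination of the change point risk over all log-concave priors.

Posterior *modes* behave differently. Isotonic regression is the mode under a flat prior on monotone sequences, and it has risk $O(\log n)$ at a single jump [Chatterjee, Guntuboyina and Sen (2015)]. Celentano and Montanari (2022) give limits on convex penalties in high-dimensional regression. Our results do not concern modes.

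**2. Lower bounds and the change point problem.** The letters $c,C$ denote positive constants that may change from line to line. They are absolute in the lemma and in Theorems 1, 4 and 5. Elsewhere they may depend on the constants in the hypotheses, but not on $N$. We write $\mu f$ for $\int f\,d\mu$.

A probability $\mu$ is *strongly log-concave* if it is $e^{-\|\eta\|^2/2}$ times a log-concave measure. Every $\pi_x$ is of this form. We use the following standard facts; see Borell (1974), Ledoux (2001) and Saumard and Wellner (2014).

- Strong log-concavity is preserved by exponential tilting, orthogonal projection and weak limits.
- Under such a $\mu$, a 1-Lipschitz function $f$ satisfies $\mu e^{s(f-\mu f)}\le e^{s^2/2}$, and so has variance at most 1.
- Such a $\mu$ satisfies Talagrand's inequality $\mathcal W(\mu',\mu)^2\le2\,\mathrm{KL}(\mu'\mid\mu)$, where $\mathcal W$ is the quadratic Wasserstein distance and KL is relative entropy.
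- A real log-concave variable $Y$ has $(EY^2)^{1/2}\le CE|Y|$, and $Ee^Y\le e$ whenever $EY^2\le c$.

The derivative of $F$ is $H$, and $0\le H\le I$. More generally, the gradient in $x$ of $\pi_xf$ is the posterior covariance of $f$ and $\eta$. Hence

$$f_1(x)=\|F(x)-\theta\|,\qquad f_2(x)=\int\|\eta-\theta\|\,\pi_x(d\eta)$$

are 1-Lipschitz functions of $x$, and

$$[\mathbb Ef_i(X)]^2\le M_i(\pi,\theta)\le[\mathbb Ef_i(X)]^2+2.\tag{1}$$

The distance from a posterior draw to $\theta$ is therefore $M_2^{1/2}+O_P(1)$, so $M_2$ also determines the rate of posterior contraction.

This section and the next apply equally when $Z$ is white noise on a separable Hilbert space and $\pi$ is a log-concave Borel probability. The posterior is then proportional to $\exp(\langle X,\eta\rangle-\frac12\|\eta\|^2)\pi(d\eta)$. If $Z$ is truncated to its first $k$ coordinates, the posteriors given the truncations converge to $\pi_Z$ in total variation, almost surely along a subsequence. Thus the finite-dimensional projections of $\pi_Z$ are strongly log-concave, and each $\pi_{\theta+Z}$ is a tilt of $\pi_Z$. Lipschitz properties refer to shifts of $X$ by vectors of the Hilbert space.

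We first compare the posteriors at two data vectors that differ by $v$.

LEMMA. *Let $\mu$ be strongly log-concave, and let $F_s$ and $H_s$ be the mean and covariance of the probability proportional to $e^{s\langle v,\eta\rangle}\mu(d\eta)$. Set*

$$G=\langle v,\,v-F_1+F_0\rangle=\int_0^1\langle v,(I-H_s)v\rangle\,ds\ \ge0.$$

(a) *For every vector $a$,* $\ |\langle a,F_1-F_0\rangle|\le C(1+\|v\|+G)\langle a,H_0a\rangle^{1/2}$.

(b) *For each $\delta>0$, the inequality $\langle a,H_1a\rangle\le e^\delta\langle a,H_0a\rangle$ holds on a subspace of codimension at most $CG/\delta^2$.*

Part (a) is related to the self-concordance of log Laplace transforms in Bubeck and Eldan (2019). Part (b) uses the $L^2$ method of proving Prékopa's theorem, described in Cordero-Erausquin and Klartag (2012). It also uses the estimate by which Klartag and Lehec (2025, Theorem 1.4) settled the thin-shell conjecture: if $\nu$ is log-concave on $\mathbb R^m$ with mean 0 and covariance $I$, then

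$$\sum_{i=1}^m\|y_i\|_{-1}^2\le Cm,\qquad\|f\|_{-1}=\sup\{\nu(fg):g\in C_c^\infty,\ \nu\|\nabla g\|^2\le1\}.\tag{2}$$

PROOF. Projecting on the span of $v$ and the vectors $a$ under consideration, we may work in finite dimensions.

(a) Let $\Lambda(x)=\log\mu e^{\langle x,\eta\rangle}$ and $D=F_1-F_0$. The Hessian of $\Lambda$ lies between 0 and $I$. Hence $\|D\|\le\|v\|$, and the conjugate $\Lambda^*$ is 1-strongly convex. Since $\Lambda^*(F_0)=0$ and $v$ is a subgradient of $\Lambda^*$ at $F_1$,

$$\Lambda^*(F_1)-\tfrac12\|D\|^2\le\langle v-D,D\rangle\le G.$$

For $\tau=(1+\|v\|+G)^{-1}$, strong convexity now gives

$$\Lambda^*(F_0+\tau D)\le\tau\Lambda^*(F_1)-\tfrac12\tau(1-\tau)\|D\|^2\le\tau G+\tfrac12\tau^2\|v\|^2\le1.$$

Thus $\tau\langle a,D\rangle\le1+\log\mu e^{\langle a,\eta-F_0\rangle}\le2$ whenever $\langle a,H_0a\rangle\le c$. Rescaling $\pm a$ proves (a).

(b) By the spectral theorem, it suffices to show that $m\le CG/\delta^2$ whenever $H_1-e^\delta H_0$ is positive definite on an $m$-dimensional subspace $E$.

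Replace $\eta$ by $(1-\varepsilon)^{1/2}\eta+\varepsilon^{1/2}Z'$, with $Z'$ independent standard normal. This preserves strong log-concavity, and the new $F_s,H_s$ converge to the old as $\varepsilon\to0$. So we may assume that $\mu$ has density $\exp(-\phi(\eta)-\frac12\|\eta\|^2)$, with $\phi$ smooth and convex and with bounded Hessian.

The function $\phi(z+sv)+\frac12\|z\|^2$ is convex in $(s,z)$. Integrate its negative exponential over the component of $z$ orthogonal to $E$, and call the result $e^{-U(s,y)}$, $y\in E$. By Prékopa's theorem $U$ is convex. It is smooth, its Hessian is bounded, and $e^{-U}$ has Gaussian tails in $y$, which justifies the differentiations below. Define $V$ by

$$e^{-V(s)}=\int e^{-U(s,y)}dy=\exp\big(\Lambda(sv)-\tfrac12s^2\|v\|^2\big),$$

so that $\int_0^1V''=G$. The probability $\nu_s=e^{V(s)-U(s,y)}dy$ has covariance $K_s$, the restriction of the form $H_s$ to $E$. We claim that

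$$\frac d{ds}\log\det K_s\le C\,[mV''(s)]^{1/2}.\tag{3}$$

Fix $s$. An affine change of $y$ affects neither side, so assume that $\nu=\nu_s$ has mean 0 and covariance $I$. Write subscripts on $U$ for derivatives, and put $f=U_s-\nu U_s$. Then

$$\frac d{ds}\log\det K_s=-\nu(f\|y\|^2),\qquad V''=\nu U_{ss}-\nu f^2.$$

Let $\mathcal Lg=\operatorname{tr}\nabla^2g-\langle U_y,\nabla g\rangle$. The functions $\mathcal Lg$, $g\in C_c^\infty$, are dense among the mean zero functions in $L^2(\nu)$ [Cordero-Erausquin, Fradelizi and Maurey (2004)]. Take a sequence with $\mathcal Lg\to f$. Integration by parts gives

$$\nu(f\mathcal Lg)=-\nu\langle U_{sy},\nabla g\rangle,\qquad\nu(\mathcal Lg)^2=\nu\sum_i\|\nabla\partial_ig\|^2+\nu\langle U_{yy}\nabla g,\nabla g\rangle.$$

Since $\nu f^2=2\nu(f\mathcal Lg)-\nu(\mathcal Lg)^2+o(1)$,

$$V''=\nu\big[U_{ss}+2\langle U_{sy},\nabla g\rangle+\langle U_{yy}\nabla g,\nabla g\rangle\big]+\nu\sum_i\|\nabla\partial_ig\|^2+o(1).$$

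The bracket is nonnegative because $U$ is convex. By (2) and the Cauchy–Schwarz inequality,

$$-\nu(\|y\|^2\mathcal Lg)=2\sum_i\nu(y_i\partial_ig)\le C\,[m(V''+o(1))]^{1/2}.$$

This proves (3). Integrating over $0\le s\le1$ gives $m\delta\le\log\det K_1-\log\det K_0\le C(mG)^{1/2}$. □

As in Hartigan (1994), take a distribution $P$ on $S$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\int\theta\theta'\,dP$, continued by zeros if necessary. His lower bound for linear estimators is $\sum\sigma_m/(1+\sigma_m)$. Ours also involves the least number $k(r)$ of balls of radius $r$, centred in $S$, that cover $S$. Put $r_j=2^jr$ and

$$\Gamma(r)=\Big(\sum_j[r_jk(r_j)]^{1/3}\Big)^3,$$

where $j$ runs from 0 to the first index with $k(r_j)=1$.

THEOREM 1. *There is an absolute constant $C_0\ge1$ with the following property. Let $S$ be totally bounded, let $\pi$ be log-concave, and suppose $\sup_SM_i(\pi,\theta)\le R$, where $R\ge1$. If $r\ge1$ and $m\ge C_0R^{1/2}\Gamma(r)$, then*

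$$m\sigma_m\le C_0R(1+r^2w),\qquad w=\begin{cases}(R/m)^{1/2},&i=1,\\ R/m,&i=2.\end{cases}$$

PROOF. Assume $\sigma_m>0$, and let $E$ be spanned by the first $m$ eigenvectors. We use the same error vector $Z$ for every parameter. Write $F_\theta=F(\theta+Z)$, $H_\theta=H(\theta+Z)$ and $e_\theta=\|F_\theta-\theta\|$. Since $M_1\le M_2$, we have $\mathbb Ee_\theta^2\le R$. For the posteriors at $\theta+Z$ and $\theta^*+Z$, the quantity $G$ in the lemma satisfies

$$G\le\|\theta-\theta^*\|(e_\theta+e_{\theta^*}).\tag{4}$$

Let $S_j$ be the centres of a smallest cover at radius $r_j$, the last of these sets being $\{o\}$. Give each point of an earlier $S_j$ a parent in $S_{j+1}$ within distance $2r_j$. Apply part (b) to each parent and child, with $\delta_j=[r_jk(r_j)/\Gamma(r)]^{1/3}$, and intersect all the resulting subspaces. Since $\sum\delta_j\le1$, on the intersection

$$\langle a,H_\theta a\rangle\le3\langle a,H_oa\rangle\qquad\text{for all }\theta\in S_0.\tag{5}$$

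By (4), its codimension is bounded by a random variable with expectation at most

$$CR^{1/2}\sum_jr_jk(r_j)\delta_j^{-2}\le CR^{1/2}\Gamma(r).$$

Let $\operatorname{tr}_E$ denote the trace of a form restricted to $E$, and $\Pi_E$ the projection on $E$. Then $\mathbb E\operatorname{tr}_EH_o\le mw$. For $i=2$, this holds because $M_2=M_1+\mathbb E\operatorname{tr}H$. For $i=1$, Gaussian integration by parts gives

$$\mathbb E\operatorname{tr}_EH_o=\mathbb E\langle F_o-o,\Pi_EZ\rangle\le(Rm)^{1/2}.$$

Let $\bar\theta$ be a nearest point of $S_0$ to $\theta$. If $C_0$ is large, Markov's inequality shows that there is a value of $Z$ for which the codimension in (5) is at most $m/8$, and also

$$\operatorname{tr}_EH_o\le4mw,\qquad\int(e_\theta^2+e_{\bar\theta}^2)\,dP\le8R.$$

Fix this value. At most $m/8$ eigenvalues of $H_o$ restricted to $E$ exceed $32w$, and $|S_0|\le\Gamma(r)\le m/8$. So $E$ has a subspace $E_0$ of dimension at least $m/2$ on which

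$$\langle a,F_\theta\rangle=0,\qquad\langle a,H_\theta a\rangle\le96w\|a\|^2\qquad\text{for all }\theta\in S_0.$$

Part (a) and (4), applied to $\bar\theta$ and $\theta$, now give

$$\|\Pi_{E_0}\theta\|\le e_\theta+\|\Pi_{E_0}(F_\theta-F_{\bar\theta})\|\le e_\theta+Crw^{1/2}(1+e_\theta+e_{\bar\theta}).$$

Square and integrate with respect to $P$. The left side gives at least $\frac12m\sigma_m$, and the right side at most $CR(1+r^2w)$. □

Now put $\rho(s,t)=\|s-t\|^2$ for $s,t\in S$. We use three conditions, with constants $d>0$ and $A\ge1$.

- **(S1)** $\rho\le N$ on $S$. For $0<l\le L$, each $\rho$-ball of radius $L$ in $S$ is covered by at most $A(L/l)^d$ $\rho$-balls of radius $l$ centred in $S$.
- **(S2)** For some $P$ on $S$, $m\sigma_m\ge Nm^{-1/d}/A$ for all $1\le m\le N^d/A$.
- **(S3)** $\rho$ satisfies the triangle inequality on $S$.

Condition (S3) holds whenever the signals take only two given values, since $\rho$ is then a multiple of Hamming distance. Under (S1) and (S2) the linear minimax risk has order $N^{d/(d+1)}$. Hartigan's bound gives this from below, and projection on the span of a net gives it from above.

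For $d>\frac12$, set $\gamma=(2d+1)/(2d-1)$ and

$$\alpha_1=\frac d{d+1+2\gamma}=\frac{d(2d-1)}{2d^2+5d+1},\qquad\alpha_2=\frac d{d+1+\gamma}=\frac{2d-1}{2d+3}.$$

Note that $\gamma\alpha_1<\gamma\alpha_2<1$.

THEOREM 2. *If* (S1) *and* (S2) *hold with $d>\frac12$, then $M_i(S)\ge cN^{\alpha_i}$ for $i=1,2$ and all large $N$.*

PROOF. By (S1), summing a geometric series,

$$\Gamma(r)\le CN^dr^{1-2d},\qquad1\le r\le N^{1/2}.\tag{6}$$

Given $\pi$, let $R=\max\{1,\sup_SM_i(\pi,\theta)\}$. We may suppose $R\le N^{\alpha_i}$. Take $m=\lfloor(N/BR)^d\rfloor$, with a constant $B$ large enough that (S2) applies and gives $m\sigma_m\ge2C_0R$. Take $r^2=B'R^\gamma$, with a constant $B'$ large enough that (6) gives $m\ge C_0R^{1/2}\Gamma(r)$. For large $N$ we do have $r^2\le N$.

Theorem 1 yields $r^2w\ge1$. This says that $m\le CR^{1+2\gamma}$ when $i=1$, and $m\le CR^{1+\gamma}$ when $i=2$. In both cases $R\ge cN^{\alpha_i}$. □

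The *change point set* consists of the vectors $\theta^J$, $1\le J\le n$, with $\theta^J_i=-\frac12\Delta$ for $i\le J$ and $\theta^J_i=\frac12\Delta$ for $i>J$. Let $0<\Delta\le1$ and $N=n\Delta^2$. Since $\rho(\theta^I,\theta^J)=\Delta^2|I-J|$, this set and all its subsets satisfy (S1) with $d=1$, and (S3).

To check (S2), let $g^J$ equal $-(2l)^{-1/2}$ on $J-l<i\le J$, equal $(2l)^{-1/2}$ on $J<i\le J+l$, and vanish elsewhere. For $J=l,3l,5l,\dots\le n-l$, these vectors are orthonormal, and

$$\langle g^J,\theta^I\rangle=\Delta(2l)^{-1/2}(l-|I-J|)^+.\tag{7}$$

These functions of $I$ have disjoint supports. Take $P$ uniform, $m\le n/2$ and $l=\lfloor n/2m\rfloor$. Then $\sigma_m\ge\Delta^2l^2/3n\ge N/48m^2$, which gives (S2) because $N\le n$. Theorem 2 therefore applies with $\alpha_1=\frac18$ and $\alpha_2=\frac15$.

The exponents may be understood as follows, taking $\Delta=1$. To achieve risk $R$, the posterior must be able to respond in each of about $n/R$ directions $g^J$ of length about $R$. Moving the change point a distance $L$ passes $L/R$ of them, but by part (b) the variance can change substantially in only about $(RL)^{1/2}$ directions. So the covariance cannot keep up with the change point beyond $L=R^3$. Within that distance, part (a) keeps the variances above about $R^{-3}$. The variance is therefore at least of that order in most of the $n/R$ directions. This contributes $nR^{-4}$ to $M_2$ and $nR^{-7}$ to $M_1$.

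**3. Priors that attain the bounds.** Assume (S1) and (S3). Given $1\le R\le N$, put $h_j=2^jR$, and let $q$ be the first index with $h_q\ge N$.

An *expansion at resolution $R$* consists of a vector $o$ and disjoint finite index sets $V_0,\dots,V_q$, with union $V$. Each $v\in V_j$ has a vector $w_v$ of norm at most 1, a centre $t_v\in S$, and a coefficient function $\beta_v$ on $S$. For all $s,t\in S$ we require:

- **(E1)** $\|t-o-\sum_v\beta_v(t)w_v\|^2\le CR$.
- **(E2)** For $v\in V_j$, $\beta_v(t)=0$ if $\rho(t,t_v)>Ch_j$, and $|\beta_v(s)-\beta_v(t)|\le Ch_j^{1/2}\min\{1,\rho(s,t)/h_j\}$.
- **(E3)** For $x\ge1$, at most $Cx^d$ indices $v\in V_j$ have $\rho(t,t_v)\le xh_j$.

The expansion is *stable* if $\|\sum_{v\in V_j}c_vw_v\|^2\le C\sum c_v^2$ for each $j$ and all real $c_v$.

An expansion always exists. Let $T_j$ be a maximal subset of $S$ whose points are more than $h_j$ apart in $\rho$, so that $T_q$ is a single point $o$. Let $\psi_{jy}(t)$, $y\in T_j$, be proportional to $(2-\rho(t,y)/h_j)^+$ and sum to 1. The normalizing sum lies between 1 and $C$, so these functions are $C/h_j$-Lipschitz in $\rho$. The averages $t^{(j)}=\sum_y\psi_{jy}(t)y$ satisfy $\|t-t^{(0)}\|^2\le2R$, $t^{(q)}=o$, and

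$$t^{(j)}-t^{(j+1)}=\sum_{y\in T_j,\ z\in T_{j+1}}\psi_{jy}(t)\psi_{j+1,z}(t)(y-z).$$

For $j<q$, let $V_j$ consist of the pairs $v=(y,z)$ with $\rho(y,z)\le6h_j$, which are the only ones contributing. Leave $V_q$ empty, and set

$$t_v=y,\qquad w_v=(6h_j)^{-1/2}(y-z),\qquad\beta_v=(6h_j)^{1/2}\psi_{jy}\psi_{j+1,z}.\tag{8}$$

Then (E1) and (E2) hold, and (E3) follows from (S1).

THEOREM 3. *Suppose* (S1) *and* (S3) *hold with $d>\frac12$, and $N$ is large. Then $M_2(S)\le CN^{\alpha_2}$. If $S$ has a stable expansion at resolution $N^{\alpha_1}$, then also $M_1(S)\le CN^{\alpha_1}$. Each bound is achieved by a proper prior.*

PROOF. For $i=1$ take $p=4$ and the stable expansion. For $i=2$ take $p=2$ and the expansion (8). Put $R=N^{\alpha_i}$, $L=R^\gamma$ and $\kappa=L/R$. Then

$$(N/R)^d=RL^{p/2},\qquad\kappa^d=(RL)^{1/2},\qquad\kappa^{d-1/2}=R.\tag{9}$$

The negative log prior will be a maximum of weighted Laplace penalties, one for each point of the net $T=T_0$. We add linear terms so that near each point its own penalty nearly attains the maximum.

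*The weights.* Fix $0<\varepsilon<\min(d-\frac12,\alpha_i/20)$, and put $a=\frac12+\varepsilon$. For $v\in V_j$ define

$$x_v(t)=\min\{\kappa,\,1+\rho(t,t_v)/h_j\},\qquad\lambda_v(t)=L^{1/2}2^{-j\varepsilon}\,[x_v(t)/\kappa]^a.$$

Since $2^q\le N$ and $\kappa\le N$,

$$\lambda_v(t)^2\ge RN^{-4\varepsilon}x_v(t)\ge N^\varepsilon.\tag{10}$$

Grouping the values $x_v(t)$ dyadically and using (E3), for fixed $0<b<d$,

$$\sum_{v\in V_j:\ x_v(t)<\kappa}x_v(t)^{-b}\le C\kappa^{d-b}.\tag{11}$$

Consider $\sum_{v\in V_j}\lambda_v(t)^{-p}$. Since $|V_j|\le C(N/h_j)^d$, the terms with $x_v(t)=\kappa$ contribute at most $CR2^{-j(d-4\varepsilon)}$, by (9). The others contribute at most $CN^{4\varepsilon}$, by (9), (10), and (11) with $b=\frac12$. Hence

$$\sum_j\Big[\sum_{v\in V_j}\lambda_v(t)^{-p}\Big]^{1/2}\le CR^{1/2}.\tag{12}$$

Next we compare the penalties at $s$ and $t$, when $\rho(s,t)\le h_k$. Set

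$$\omega_k=\min(h_k/L,\,L/h_k)^\varepsilon,\qquad g_{jk}=(RL)^{1/2}\,2^{j(1/2-\varepsilon)}\min(1,2^{-j}h_k/L)^a.$$

As $j$ increases, $g_{jk}$ increases geometrically while $2^j<h_k/L$, and afterwards decreases geometrically. So

$$\sum_jg_{jk}\le C(Rh_k)^{1/2}\omega_k,\qquad\text{and also}\qquad\sum_k\omega_k^{1/2}\le C.\tag{13}$$

Write $y=h_k/h_j$, so that $y/\kappa=2^{-j}h_k/L$. Only boundedly many $v\in V_j$ have $\beta_v(s)\ne\beta_v(t)$, and these have $x_v(s)\le C\min(\kappa,1+y)$. By (E2), and $y\le y^a$ when $y\le1$,

$$\sum_{v\in V_j}\lambda_v(s)|\beta_v(s)-\beta_v(t)|\le Cg_{jk}.\tag{14}$$

Also $x_v(s)\le x_v(t)+\min(y,\kappa)$. Therefore $\lambda_v(s)\le(1+c_{vk})\lambda_v(t)$, where $c_{vk}=[\min(y,\kappa)/x_v(t)]^a$ if $x_v(t)<\kappa$, and $c_{vk}=0$ otherwise. These numbers do not depend on $s$. By (11) and (9),

$$\sum_{v\in V_j}c_{vk}\le C\kappa^d\min(1,y/\kappa)^a\le Cg_{jk}.\tag{15}$$

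*The linear terms.* For $s\in T$ and $1\le k\le q$, cover the $\rho$-ball of radius $h_k$ about $s$ by at most $4^dA$ balls of radius $h_k/4$ that meet it. Call the set of their centres $Q_k(s)$. With a constant $B$ to be chosen, put

$$b_s=8B\sum_{k=1}^q(R\omega_k/h_k)^{1/2}\sum_{z\in Q_k(s)}(s-z).$$

By (13), $\|b_s\|\le CBR^{1/2}$. By (S3),

$$2\langle s-z,s-t\rangle=\rho(s,z)+\rho(s,t)-\rho(z,t)\ge0.$$

If $h_{k-1}<\rho(s,t)\le h_k$, this expression is at least $h_k/4$ for some $z\in Q_k(s)$. In that case

$$\langle b_s,s-t\rangle\ge B(Rh_k\omega_k)^{1/2}.\tag{16}$$

*The prior.* For $\beta\in\mathbb R^V$, put $\eta=o+\sum\beta_vw_v$ and

$$\phi_s(\beta)=\langle b_s,\eta-s\rangle+\sum_v\lambda_v(s)|\beta_v-\beta_v(s)|,\qquad\phi=\max_{s\in T}\phi_s.$$

Take a cube containing every $\beta$ for which $\sum_v\lambda_v(s)|\beta_v-\beta_v(s)|\le20|V|$ for some $s\in T$. Give $\beta$ the density proportional to $e^{-\phi}$ on this cube. Since $\phi$ is convex, the distribution $\pi$ of $\eta$ is a proper log-concave prior.

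*A comparison posterior.* Fix $\theta\in S$, and choose $t\in T$ with $\rho(\theta,t)\le R$. Write

$$\lambda_v=\lambda_v(t),\qquad u_v=\beta_v-\beta_v(t),\qquad\xi_v=\lambda_v|u_v|,\qquad U=\sum u_vw_v.$$

By (E1), $\eta=\theta+e+U$ for a fixed vector $e$ with $\|e\|^2\le CR$. Define

$$\nu(du)\propto\exp\Big(\langle Z,U\rangle-\tfrac12\|U\|^2-\sum\xi_v\Big)du.$$

Under $\nu$, the law of $U$ is the posterior from a symmetric log-concave prior given the observation $Z$. It is strongly log-concave, and its mean $\bar U$ is an odd 1-Lipschitz function of $Z$. Thus

$$\tau_v=1+|\langle Z,w_v\rangle|+|\langle\bar U,w_v\rangle|$$

has $\mathbb E\tau_v^2\le9$. Since $|V|\le CN^d$, with probability at least $0.9$ we have $\max\tau_v\le C(\log N)^{1/2}$. Assume this event.

The variables $Y_v=\langle U,w_v\rangle$ and $W_v=\langle Z-U,w_v\rangle$ have $L^4(\nu)$ norms at most $C\tau_v$. The functions $ue^{-\lambda|u|}$ and $(1+\lambda|u|)e^{-\lambda|u|}$ have derivatives $(1-\lambda|u|)e^{-\lambda|u|}$ and $-\lambda^2ue^{-\lambda|u|}$. So integration by parts in $u_v$ gives

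$$\begin{aligned}\nu\xi_v&=1+\nu(u_vW_v),\\ \nu u_v&=\lambda_v^{-2}\,\nu[(1+\xi_v)W_v],\\ \nu(u_vY_v)&=\lambda_v^{-2}\,\nu[(1+\xi_v)(\|w_v\|^2+Y_vW_v)].\end{aligned}$$

As $u_v$ is log-concave under $\nu$, we have $(\nu\xi_v^2)^{1/2}\le C\nu\xi_v$. The first identity gives $\nu\xi_v\le1+C(\tau_v/\lambda_v)\nu\xi_v$. By (10), for large $N$, it follows that $\nu\xi_v\le2$ and $\nu\xi_v^2\le C$. The other two identities then give

$$|\nu u_v|\le C\tau_v\lambda_v^{-2},\qquad\nu\|U\|^2=\sum_v\nu(u_vY_v)\le C\sum_v\tau_v^2\lambda_v^{-2}.$$

For a stable expansion, the first bound implies $\|\bar U\|\le C\sum_j[\sum_{V_j}\tau_v^2\lambda_v^{-4}]^{1/2}$. By (12) and Markov's inequality, on a set of values of $Z$ of probability at least $\frac12$ we have $\max\nu\xi_v\le2$ and

$$\|\bar U\|^2\le CR\quad(i=1),\qquad\|\bar U\|^2\le\nu\|U\|^2\le CR\quad(i=2).\tag{17}$$

Fix such a $Z$.

*The actual posterior.* The posterior $\mu$ of $u$ is proportional to $e^{-\ell-D}\nu$. Here $\ell=\langle e+b_t,U-\bar U\rangle$, while $D=\phi-\phi_t\ge0$ on the cube and $D=\infty$ off it.

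Each $s\ne t$ in $T$ has $h_{k-1}<\rho(s,t)\le h_k$ for some $1\le k\le q$. By (13), (14) and (16),

$$\phi_s-\phi_t\le\langle b_s-b_t,\eta-t\rangle+\Big[C(Rh_k)^{1/2}\omega_k+\sum_vc_{vk}\xi_v\Big]-B(Rh_k\omega_k)^{1/2}.$$

The bracket depends on $s$ only through $k$. By (13) and (15), its $\nu$-expectation is at most $C(Rh_k)^{1/2}\omega_k$, with $C$ independent of $B$. So the $\nu$-probability that it exceeds $B(Rh_k\omega_k)^{1/2}$ for some $k$ is at most $CB^{-1}\sum\omega_k^{1/2}$. Fix $B$ to make this less than $0.1$.

By (17), the variables $\langle b_s-b_t,\eta-t\rangle$ and $\ell$ have $\nu$-means at most $CR$. They are $CR^{1/2}$-Lipschitz in $U$, and there are at most $CN^d$ of them. With $\nu$-probability at least $0.9$ they are all at most $CR+C(R\log N)^{1/2}\le C'R$. Finally, the cube has $\nu$-probability at least $0.9$, since $\nu\sum\xi_v\le2|V|$. Hence $\nu\{\ell+D\le CR\}\ge\frac12$.

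Let $\mathcal W$ be the Wasserstein distance between the laws of $U$ under $\mu$ and $\nu$. It is finite. Talagrand's inequality and $D\ge0$ give

$$\tfrac12\mathcal W^2\le\mathrm{KL}(\mu\mid\nu)=-\mu\ell-\mu D-\log\nu e^{-\ell-D}\le CR^{1/2}\mathcal W+CR.$$

Thus $\mathcal W\le CR^{1/2}$. With (17), this shows that $f_i(X)\le CR^{1/2}$ with probability at least $\frac12$. Since $f_i(X)$ has variance at most 1, (1) gives $M_i(\pi,\theta)\le CR$. □

THEOREM 4. *For the change point set with $0<\Delta\le1$, and $N=n\Delta^2$ larger than an absolute constant,*

$$cN^{1/8}\le M_1(S)\le CN^{1/8},\qquad cN^{1/5}\le M_2(S)\le CN^{1/5}.$$

PROOF. In view of Theorems 2 and 3, only stability remains to be checked. In (8), $w_v$ is supported between the change points of $y$ and $z$, which are at most $6h_j/\Delta^2$ apart. By (E3), each index lies in the supports of boundedly many $w_v$ with $v\in V_j$. So (8) is stable. □

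The condition $d>\frac12$ marks a real threshold. In white noise on $[0,1]$, consider the signals $N^{1/2}1_{[t,1]}$, with $t$ restricted to a compact subset of $(0,1)$. Suppose this subset carries a probability giving mass of exact order $l^d$ to each interval of length $l\le1$ centred on it, as self-similar Cantor sets do. Conditions (S1) and (S3) hold. Condition (S2) follows as in (7), using $m$ disjoint intervals of length $cm^{-1/d}$, and stability follows as in Theorem 4.

For $d>\frac12$, the exact exponents are therefore $\alpha_1$ and $\alpha_2$. For $d\le\frac12$, (S1) also holds with every exponent above $\frac12$, and Theorem 3 gives $M_2(S)=O(N^\varepsilon)$ for every $\varepsilon>0$. The linear minimax risk is still of order $N^{d/(d+1)}$.

**4. Adaptive choice of prior.** Hartigan (1994) bounded the risk of adaptive shift estimators by letting the kernel depend on both the data and the parameter. We allow the same freedom in choosing a prior from a finite list.

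THEOREM 5. *Let $S$ be the change point set with $0<\Delta\le1$, and let $\pi^1,\dots,\pi^K$ be log-concave priors, with posterior means $F^1,\dots,F^K$. Then*

$$\begin{aligned}\max_{\theta\in S}\ \mathbb E\min_k\|F^k(X)-\theta\|^2&\ge c(N/K^5)^{1/8}-2\log K-1,\\ \max_{\theta\in S}\ \mathbb E\min_k\int\|\eta-\theta\|^2\pi^k_X(d\eta)&\ge c(N/K^3)^{1/5}-2\log K-1.\end{aligned}$$

PROOF. Let $R_0$ be the left side of the $i$th inequality, and put $R=2R_0+4\log K+2$. The functions $f_i^k$ belonging to the $K$ priors are 1-Lipschitz. Gaussian concentration gives, for each $\theta$,

$$\min_k\mathbb Ef_i^k(X)\le\mathbb E\min_kf_i^k(X)+(2\log K)^{1/2}\le R_0^{1/2}+(2\log K)^{1/2}.$$

By (1), each $\theta$ can be assigned a prior $\pi^k$ with $M_i(\pi^k,\theta)\le R$.

We must show that $K^5R^8\ge cN$ for $i=1$, and $K^3R^5\ge cN$ for $i=2$. We may suppose $K^2R^3\le c_0N$ for a small constant $c_0$, since otherwise both are immediate.

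Take $l=\lceil4C_0R/\Delta^2\rceil$. Among the change points $l,3l,5l,\dots\le n-l$, some $m\ge cN/KR$ are assigned the same prior. Apply Theorem 1 to this subset, with $P$ uniform on it. By (7), $m\sigma_m\ge\frac12l\Delta^2\ge2C_0R$. By (6) with $d=1$, the condition on $m$ holds for $r=BKR^{3/2}$ with $B$ a large constant, and $r^2\le N$ if $c_0$ is small.

Thus $r^2w\ge1$. That is, $m\le r^4R$ for $i=1$, and $m\le r^2R$ for $i=2$. These are the required inequalities. □

The posterior from a mixture of $K$ log-concave priors is a mixture of their posteriors. So the second bound also holds for the maximum of $M_2$ under any such hierarchical prior. The powers of $K$ are not claimed to be sharp. Some dependence on $K$ is necessary, since the $n$ point masses on $S$ are themselves log-concave.

**5. Convex objects in images.** Let $Z$ be white noise on the unit torus of dimension $d$. Let $\Omega$ be a convex body of diameter less than $\frac12$, whose boundary is infinitely differentiable with positive Gaussian curvature. When $d=1$, it is an interval. Let $S$ consist of the images $\theta^t=N^{1/2}1_{\Omega+t}$, for $t$ in the torus.

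THEOREM 6. *For each $d\ge1$ and all large $N$, with constants depending on $\Omega$,*

$$M_1(S)\asymp N^{d(2d-1)/(2d^2+5d+1)},\qquad M_2(S)\asymp N^{(2d-1)/(2d+3)}.$$

PROOF. The distance $\rho(\theta^s,\theta^t)$ is $N$ times the volume of a symmetric difference, and is of exact order $N|s-t|$. So (S1) and (S3) hold. It remains to check (S2) and to find a stable expansion. Both use the classical bound [Herz (1962)] for the Fourier coefficients $c_k$ of $1_\Omega$:

$$|c_k|^2\le C(1+|k|)^{-d-1},\qquad k\in\mathbb Z^d.\tag{18}$$

For uniform $P$, the eigenvalues are $N|c_k|^2$. Take $y\ge4$ and a shift $t$ of length $1/y$. Parseval's identity gives

$$\sum_k|c_k|^2\sin^2(\pi k\cdot t)\ge c/y.$$

By (18), the terms with $|k|<\varepsilon y$ or $|k|>y/\varepsilon$ contribute at most $C\varepsilon/y$. Fix $\varepsilon$ small. The remaining values $|c_k|^2$ then sum to at least $c/y$. There are at most $Cy^d$ of them, each at most $Cy^{-d-1}$. Hence at least $cy^d$ of them exceed $cy^{-d-1}$. Taking $y=Cm^{1/d}$ proves (S2).

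For the expansion, use periodized compactly supported orthonormal wavelets $\psi_v$ of class $C^{d+1}$ [Meyer (1992)]. Let $V_j$ index those of scale $2^{-i}$, where $i=q-j$, so that $h_j\asymp N2^{-i}$. Put $o=\int\theta^s\,ds$ and, for a constant $B$,

$$\beta_v(\theta^t)=BN^{1/2}2^{-i(d+1)/2}\psi_v(t),\qquad w_v=B^{-1}2^{i(d+1)/2}\,\psi_v*1_\Omega.$$

As centre take $\theta^t$, where $t$ is the dyadic location of $\psi_v$. The support and derivative bounds for wavelets give (E2) and (E3).

The sum $o+\sum\beta_v(\theta^t)w_v$ equals $\int\Psi(t,s)\theta^s\,ds$, where $\Psi$ is the wavelet projection kernel. As a function of $s$, it has integral 1 and bounded $L^1$ norm, and it vanishes for $|s-t|>C2^{-q}$. The squared error is therefore at most $CN2^{-q}\le CR$, which is (E1).

Finally, let $f$ be a combination of wavelets of scale $2^{-i}$. By (18) and the wavelet characterization of Sobolev norms,

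$$\|f*1_\Omega\|\le C\|f\|_{H^{-(d+1)/2}}\le C2^{-i(d+1)/2}\|f\|.$$

So the expansion is stable, and $\|w_v\|\le1$ when $B$ is large. Theorems 2 and 3 complete the proof. □

The linear minimax risk in this problem has order $N^{d/(d+1)}$, while least squares over $S$ has bounded risk. As $d$ increases, both log-concave exponents tend to 1, the exponent of the estimator that ignores the data.

We have not used the two-dimensional bound in Theorem 4 of Hartigan (1994) for comparison, because it needs a correction. His exact formula for the linear minimax risk on the $n\times n$ checkerboard is comparable to $\sum\min\{1,\Delta^2n^2/(IJ)^2\}$, summed over odd $I,J\le n/2$. For fixed $\Delta$ this has order $n\log n$, not $n^{3/2}$; a factor $n$ is lost in the substitution that follows the formula. His one-dimensional bounds are not affected.
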